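# Recovering Self-Excitation From a Single Unlabeled Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the preferential attachment HawkesNet, nodes arrive at the events of a point process, bring a Poisson number of edges, and choose neighbors by degree discounted exponentially in age. We ask what can be learned about the arrival process once all timestamps, and even the order of arrival, are erased. We consider arrival processes that are not influenced by the graph and whose empirical averages satisfy a concentration condition. For these, one unlabeled snapshot gives a consistent estimator of the joint law of consecutive waiting times between non-isolated nodes, in units of the aging time. In particular, the baseline and the entire kernel of any subcritical linear Hawkes process are identified up to the unit of time. For subcritical exponential kernels with nonzero excitation, a second estimator converges at a polynomial rate at every parameter value, and at rate $n^{-1/2}$ outside a closed set of measure zero.

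## 1 Introduction

Many growing networks are observed only once. Network archaeology asks how much of their history can be reconstructed, such as the first node (Bubeck et al. 2017) or the order of arrival (Young et al. 2019, Crane & Xu 2021). A related literature estimates the attachment rule from the final graph (Gao & van der Vaart 2017, Gao et al. 2017). In the models behind these results, the next attachment does not depend on how long one has waited for it, so the graph contains no information about a physical clock.

Aging changes this. It has been studied with one arrival per time step (Dorogovtsev & Mendes 2000) and in branching processes (Garavaglia et al. 2017), and Touwen et al. (2024) use simulation to distinguish such mechanisms. The HawkesNet framework of Clark, Kresin & Jones-Todd (2025) lets nodes age in real time while arrivals come from a self-exciting process. Inference there uses every event time. In their preferential attachment model the Hawkes parameters occur only in the temporal factor of the likelihood, so the edges say nothing further about them once the times are known.

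We ask the opposite question: if the times are lost, do the edges still determine how arrivals excited one another? Individual waiting times cannot be recovered, since a typical node takes part in only a few random attachments. We show that their law can be. The proof finds rare subgraphs in which several consecutive waiting times are recorded accurately, and shows that selecting these subgraphs introduces no asymptotic bias.

Hawkes processes can be estimated from binned counts (Cheysson & Lang 2022, Shlomovich et al. 2022) and are determined by their second-order statistics (Bacry & Muzy 2016). These methods need observations indexed by time. The closest precedent for our question is the work of Bloem-Reddy & Orbanz (2017) and Bloem-Reddy et al. (2018), who relate graph structure to random node arrival times and infer those times by posterior sampling. Their arrival times count edge insertions, and nodes do not age. We know of no earlier result that recovers the law of a continuous-time arrival process from an unlabeled graph.

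Section 2 specifies the model and the class of arrival processes. Section 3 gives the nonparametric estimator and the identification of Hawkes kernels. Section 4 treats rates for the exponential kernel, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Snapshot Setup

### 2.1 The network model

We use Example 1 of Clark et al. (2025), with exact sampling without replacement and a ground process that does not depend on the marks.

**Definition 2.1 (Preferential attachment HawkesNet).** Fix $m,\tau>0$. At time $0$ there are two nodes joined by an edge. A simple, locally finite ground process with infinitely many events on $(0,\infty)$ is drawn first. At each event time $t$ a new node draws $K\sim\mathrm{Poisson}(m)$ and attaches to $K$ distinct nodes, or to all nodes of positive degree if there are fewer than $K$. Targets are drawn successively without replacement, with probabilities proportional to $d_i e^{-\tau(t-t_i)}$. Here $d_i$ is the degree of node $i$ just before $t$, and $t_i$ is its birth time.

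A node with $K=0$ stays isolated, and we discard it. The others are *active*, and we number them $1,2,\dots$ in order of birth. Given the active times, the variables $K_3,K_4,\dots$ are independent with law
$$p_k=\frac{m^k}{k!\,(e^m-1)},\qquad k\ge1 .$$
Let $G_n$ be the graph on the first $n$ active nodes. **The data are $G_n$ up to isomorphism.**

**Remark 2.2 (The unit of time).** Multiplying all times by a constant and dividing $\tau$ by that constant does not change the graph. We therefore measure time in units of $1/\tau$ and set $\tau=1$. The value of $\tau$ need not be known.

With $f_i=e^{t_i}$, targets are drawn in proportion to the *weights* $d_if_i$. Equivalently, node $w$ has independent standard exponential variables $E_{w,1},E_{w,2},\dots$. It ranks the earlier nodes $i$ by increasing $E_{w,w-i}/(d_if_i)$ and takes the first $K_w$.

### 2.2 Regular arrival processes

Put $t_i=0$ for $i\le2$ and $X_i=t_i-t_{i-1}$. For a function $g$ of $r$ variables, write $g_v=g(X_{v-r+1},\dots,X_v)$.

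**Assumption 2.3 (Regular arrivals).** There is a stationary sequence $(\xi_i)$ of strictly positive variables with finite mean and the following property. Let $g$ be a bounded Lipschitz function of finitely many variables, or $g(x)=x$, and put $\nu(g)=\mathbb E g(\xi_1,\dots,\xi_r)$. For every $\varepsilon>0$, all sufficiently large $l$, and all $n\ge l$,
$$\frac1n\sum_{s=0}^{n-1}\mathbb P\Bigl(\Bigl|\frac1l\sum_{v=s+1}^{s+l}g_v-\nu(g)\Bigr|>\varepsilon\Bigr)\le e^{-(\log l)^4}.$$

By Cramér's theorem, this holds for renewal processes whose waiting times are positive and have an exponential moment. It also holds for all subcritical Hawkes processes, however heavy the tail of the kernel.

**Proposition 2.4 (Hawkes arrivals are regular).** *Suppose that the ground process starts from the empty history and has intensity*
$$\lambda_g(t)=\mu+\sum_{\text{events }u<t}\phi(t-u),\qquad \mu>0,\quad\phi\ge0,\quad\|\phi\|_1<1. \tag{1}$$
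*Then Assumption 2.3 holds. The sequence $(\xi_i)$ is the Palm sequence of waiting times of the stationary Hawkes process, thinned with retention probability $1-e^{-m}$.*

## 3 Reading Waiting Times From Cliques

Let $N=N_n$ be any sequence of integers with $N\to\infty$ and $N^3\le\log n$. Put
$$\ell=\lfloor N^{1/10}\rfloor,\qquad B=\lfloor(\log N)^2\rfloor .$$

**Definition 3.1 (Secluded cliques and their readings).** A clique of $G_n$ is *secluded* if at most $B$ edges leave it. Let $\mathcal Q_M$ be the set of secluded cliques of size $M$. For such a clique $Q$, count the leaves (nodes of degree one) attached to each member, and sort the counts as $L_{(1)}\ge L_{(2)}\ge\cdots$. For fixed $r$, the *reading* of $Q$ is
$$R(Q)=\Bigl(\log\frac{1+L_{(r)}}{1+L_{(r+1)}},\ \dots,\ \log\frac{1+L_{(1)}}{1+L_{(2)}}\Bigr).$$

We average the readings within each clique size, and then over sizes:
$$\hat\nu_{n,N}(g)=\frac1\ell\sum_{M=N+\ell+1}^{N+2\ell}\ \frac{\sum_{Q\in\mathcal Q_M}g(R(Q))}{|\mathcal Q_M|+ne^{-N^3}} .\tag{2}$$
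This statistic uses no labels, edge directions or model parameters.

**Theorem 3.2 (Recovery of the waiting-time law).** *Consider the model of Definition 2.1 under Assumption 2.3. For every $r\ge1$ and every bounded Lipschitz $g:[0,\infty)^r\to\mathbb R$,*
$$\hat\nu_{n,N}(g)\longrightarrow\mathbb E g(\xi_1,\dots,\xi_r)\quad\text{in probability.}$$

The idea is that the members of a large secluded clique have nearly equal degrees, so their weights differ essentially only through age. After the clique is completed, it dominates attachment for a time of order $\log N$. The leaves it collects in that period form a sample with probabilities proportional to $e^{t_i}$, and log-ratios of their counts estimate waiting times.

The main difficulty is selection bias, because the chance of forming a clique depends on the arrival times. We show that this dependence is carried by the first $N$ members, whereas the reading concerns the last few. Averaging over $M$ then removes the bias. The proof is in Appendix A.

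**Corollary 3.3 (Identification of the Hawkes kernel).** *Consider two models with ground processes of the form (1). Write their parameters in the original time units as*
$$\bigl(m,\ \mu/\tau,\ \tau^{-1}\phi(\cdot/\tau)\bigr),$$
*identifying kernels that agree almost everywhere. If the two triples agree, then $G_n$ has the same law in both models. If they differ, there are tests based on the unlabeled graph $G_n$ whose error probabilities both tend to zero.*

In particular, the branching ratio $\|\phi\|_1$ is identified even when $\tau$ is unknown. One snapshot distinguishes self-exciting arrivals from Poisson arrivals of any given rate.

## 4 Parameter Estimation

The cliques used in (2) are very rare, but identification does not have to be slow. Take $\phi(t)=\kappa e^{-\beta t}$ in (1), with $\tau=1$, and let
$$\theta=(m,\mu,\kappa,\beta)\in\Theta=\{m>0,\ \mu>0,\ 0<\kappa<\beta\}.$$

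The *$k$-ball* of a node is the rooted subgraph induced by the nodes within distance $k$ of it. Enumerate all pairs of a radius and a finite rooted graph as $(k_i,H_i)$, $i\ge1$, with $1\le k_i\le i$. Let $\hat\zeta_i$ be the fraction of nodes of $G_n$ whose $k_i$-ball is isomorphic to $H_i$, and let $\hat\zeta_0$ be the number of edges per node. Put $d(\zeta,\zeta')=\sum_{i\ge0}2^{-i}|\zeta_i-\zeta_i'|$.

**Proposition 4.1 (Neighborhood frequencies).** *There are real-analytic functions $\zeta_i$ on $\Theta$ such that $d(\hat\zeta,\zeta(\theta))=O_P(n^{-1/2})$ under each $\theta\in\Theta$. The map $\theta\mapsto\zeta(\theta)$ is injective.*

Fix a continuous function $\Psi:\Theta\to[1,\infty)$ with compact sublevel sets, and let $\hat\theta_n$ minimize
$$\Psi(\theta)\bigl\{d(\hat\zeta,\zeta(\theta))+n^{-1/2}\bigr\}.\tag{3}$$

**Theorem 4.2 (Rates without timestamps).** *For every $\theta\in\Theta$ there is $\gamma>0$ such that $\hat\theta_n-\theta=O_P(n^{-\gamma})$. Outside a relatively closed subset of $\Theta$ of Lebesgue measure zero, one may take $\gamma=1/2$.*

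Thus, at almost every parameter value, the unlabeled graph supports the same rate as maximum likelihood with all event times observed (Ogata 1978). The proofs are in Appendix C. They use regeneration points in the spirit of Comets et al. (2002), and derive analyticity from exponential tails as is done in percolation (Kesten 1981).

## 5 Discussion

With aging in real time, the shape of a preferential attachment HawkesNet identifies a subcritical Hawkes ground process up to the unit of time. Aging is essential: when $\tau=0$, the graph $G_n$ is independent of the arrival times.

Our proof uses the Poisson law of the number of new edges, in particular its unbounded support. We do not know whether identification holds when each node brings a fixed number of edges. We also do not treat critical or supercritical arrivals, or feedback from the graph to the ground rate.

The estimator (2) is a tool for proving identification and is not intended for networks of realistic size. The functions $\zeta_i$ in (3) would have to be approximated by simulation. We have not shown that the exceptional set in Theorem 4.2 is empty, and we make no claim about efficiency.

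## Appendix A. Proof of Theorem 3.2

### A.1 Conventions

Fix $\varepsilon\in(0,1/4)$. We may assume that $|g|\le1$ and that $g$ is 1-Lipschitz for the maximum norm. Positive constants $c,C$ may depend on the model, $g$ and $\varepsilon$, and may change from line to line.

Throughout, $N$ is large, $N+\ell<M\le N+2\ell$, and intervals consist of integers. "Whp" means with probability tending to one, and $N^{-\omega(1)}$ denotes a quantity smaller than every power of $1/N$. The $\sigma$-field $\mathcal F_w$ is generated by **all** active times and by the choices of the nodes up to $w$.

Put $\Pi_M=p_1\cdots p_{M-1}$ and $\pi_M=\Pi_M/\Pi_N$. Since $\log(1/\Pi_M)=O(N^2\log N)$ and $n\ge e^{N^3}$, we have $\Pi_M=n^{-o(1)}$. The Poisson weights satisfy
$$\sum_{x\ge1}e^xp_{j+x}\le\frac{Cp_j}{j}\quad(j\ge1),\qquad\sum_{x\ge1}\frac{p_{j+x}}{p_{x+1}}\le\frac{Cp_j}{j}\quad(j\ge3).\tag{4}$$
The first bound follows from $p_{j+x}/p_j\le m^x/(j\,(x-1)!)$. The second follows from
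$$\frac{p_{j+x}}{p_{x+1}}=\frac{p_j}{p_1}\prod_{i=1}^x\frac{i+1}{i+j}\le\frac{p_j}{p_1}\,\frac{24}{(j+1)(x+2)(x+3)}.$$

### A.2 Typical stretches of the arrival process

Given a constant $A$, call $v$ *steady* if, for all $i\in[1,n]$,
$$|t_i-t_v|\ge|i-v|/A-1,\qquad\text{and}\qquad|t_i-t_v|\le A|i-v|\ \text{ when }|i-v|<\ell .$$
A block of $\ell$ consecutive indices is *typical* if the average of $g_v$ over it is within $\varepsilon$ of $\nu(g)$ and at most $\varepsilon\ell$ of its members are unsteady. Call $s$ *good* if $3\le s\le n-2N$ and every block inside $(s,s+2N]$ is typical. These notions depend only on the times.

**Lemma A.1.** *For a suitable $A$, the expected number of $s\le n$ that are not good is at most $ne^{-c\log^4N}$. If $s$ is good, then $f_{s+\ell}\ge N^3f_s$.*

*Proof.* Put $\eta=\varepsilon/100$ and choose $k$ with $\mathbb P(\xi_1+\dots+\xi_k<2)<\eta$. The indicator $\chi_v=\mathbf 1\{t_v-t_{v-k}<1\}$ is dominated by a bounded Lipschitz function of $k$ waiting times whose $\nu$-mean is less than $\eta$.

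Discard a block if its $g$-average is not within $\varepsilon$ of $\nu(g)$. Also discard it if it meets an interval in $[1,n]$, of length at least $\ell$, with $\chi$-average above $2\eta$ or $X$-average above $2\mathbb E\xi_1$. By Assumption 2.3, the expected number of discarded blocks is at most
$$Cn\sum_{l\ge\ell}l\,e^{-(\log l)^4}\le ne^{-c\log^4N}.$$

For a nonnegative sequence on an interval, the maximal inequality says that at most $2(\text{sum})/x$ indices lie in a subinterval with average above $x$. Apply it to the $\ell$-neighborhood of a retained block. Apart from at most $24(\eta+\mathbb E\xi_1/A)\ell$ exceptions, every $v$ in the block has two properties:

- every interval containing $v$ has $\chi$-average at most $1/2$;
- every such interval of length at most $\ell$ has $X$-average at most $A/2$.

If $[i,i']$ has $\chi$-average at most $1/2$, then at least $(i'-i)/2-k$ indices $w\in[i+k,i']$ satisfy $t_w-t_{w-k}\ge1$. Hence $t_{i'}-t_i\ge(i'-i)/(2k)-1$. Taking $A\ge\max(2k,48\,\mathbb E\xi_1/\varepsilon)$ makes every retained block typical, which proves the first claim.

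If $s$ is good, then $(s,s+\ell]$ contains a steady index. Therefore $t_{s+\ell}-t_s\ge\ell/A-2\ge3\log N$. ∎

### A.3 Counting cliques

**Lemma A.2 (One step).** *Condition on $\mathcal F_{w-1}$, and let $Q$ be a set of $j\ge3$ earlier nodes. Let $\alpha$ be the probability that $w$ attaches to some member of $Q$, and $\alpha'$ the probability that it attaches to all of them. Then $\alpha'\le(1+C/j)p_j\alpha$. If the total weight outside $Q$ is at least $j$ times the weight of some member of $Q$, then $\alpha'\le Cp_j\alpha/j$.*

*Proof.* Let $\alpha_k$ be the probability that one of the first $k$ ranked nodes is in $Q$. Then $\alpha\ge\alpha_1$ and $\alpha\ge p_k\alpha_k$. If $K_w=j+x$ and $w$ attaches to all of $Q$, then one of the first $x+1$ ranked nodes is in $Q$. The term $x=0$ thus contributes at most $p_j\alpha$. By (4), the terms $x\ge1$ contribute at most $Cp_j\alpha/j$.

For the second claim, let $a$, $b$ and $W$ be the weights of the light member, of the rest of $Q$, and of the outside. When $x=0$, both the light member and some other member must precede every outside node. This has probability
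$$\frac a{a+b+W}\,\frac b{b+W}+\frac b{a+b+W}\,\frac a{a+W}\le\frac{2a}{a+W}\,\alpha_1\le\frac{2\alpha}j.\qquad∎$$

For a clique $v_1<\dots<v_M$, let $a_j$ count the nodes strictly between $v_j$ and $v_{j+1}$ that attach to a member of $\{v_1,\dots,v_j\}$. The first node and the *code* $(a_j)$ determine the $v_j$ as stopping times. For a secluded clique, $\sum a_j\le B$.

Start at any stopping time, and sum Lemma A.2 over the possible values of the next node to attach to $\{v_1,\dots,v_j\}$. That node attaches to the whole set with conditional probability at most $(1+C/j)p_j$. The probability that it does so while the weight condition of Lemma A.2 holds is at most $Cp_j/j$.

There are at most $(M+B)^B$ codes. Consequently, for any times and any $s$,
$$\mathbb E\bigl[\#\{M\text{-cliques with }v_1=s,\ \textstyle\sum a_j\le B\}\bigm|\text{times}\bigr]\le\Pi_Me^{C\log^3N}.\tag{5}$$
The same bound holds with $N$ in place of $M$.

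Let $Q$ be an $N$-clique with first node $s$ and last node $z$. An *extension* of $Q$ is a member of $\mathcal Q_M$ whose first $N$ nodes form $Q$. Define
$$\mathcal D_{z,M}=\{K_{z+i}=N+i-1\text{ for }1\le i\le M-N\}.$$
This event is independent of $\mathcal F_z$ and has probability $\pi_M$. An extension is *regular* if it equals $Q\cup(z,z+M-N]$ and $\mathcal D_{z,M}$ occurs.

**Lemma A.3 (Extensions).** *Let $s$ be good. Given $\mathcal F_z$, the expected number of irregular extensions is at most $\pi_MN^{-1/2}$. If $Q\not\supseteq[s+\ell,z]$, the expected number of all extensions is at most $\pi_MN^{-\ell/2}$.*

*Proof.* In a secluded clique, $s$ has weight at most $3Nf_s$. Every node with index at least $s+\ell$ has weight at least $N^3f_s$. Once the clique skips such a node, the weight condition of Lemma A.2 holds at every later step. After summing over $a_j\le B$, each such step with $j\ge N$ costs at most $C(B+1)p_j/j\le N^{-3/4}p_j$. Since $M-N>\ell$, the second claim follows.

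A step that skips nothing costs at most $\mathbb P(K\ge j)\le(1+C/j)p_j$. Summing over the position of the first skip after $z$, extensions with such a skip contribute at most $C\ell N^{-3/4}\pi_M$. The extension without a skip occurs irregularly with probability at most
$$\prod_{j=N}^{M-1}\mathbb P(K\ge j)-\pi_M\le C\pi_M\ell/N.\qquad∎$$

### A.4 Stems

With $Q,s,z$ as above, let $uf_s$ be the total weight, in $G_{s+\ell-1}$, of the nodes outside $Q$. Call $Q$ a *candidate* if $s$ is good, $Q\supseteq[s+\ell,z]$, and at most $B$ edges of $G_z$ leave $Q$. A candidate is a *stem* if $u\le\sqrt{\log N}$ and at most $B/2$ edges of $G_z$ leave $Q$. Being a stem is decided by $\mathcal F_z$. Let $S$ be the number of stems.

**Lemma A.4 (Almost every secluded clique extends a stem).** *The expected number of members of $\mathcal Q_M$ that do not extend a stem is at most $n\Pi_MN^{-\omega(1)}$. Moreover, whp,*
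$$S_-:=n\Pi_NN^{-C}\le S\le n\Pi_NN^{C}=:S_+ .$$

*Proof.* By Lemma A.1 and (5), cliques whose first node is not good contribute at most $n\Pi_Me^{C\log^3N-c\log^4N}$. By (5) and Lemma A.3, those with a good first node whose first $N$ nodes are not a candidate contribute at most $n\Pi_Me^{C\log^3N}N^{-\ell/2}$.

Now fix a good $s$ and a possible node set $Q=\{v_1<\dots<v_N\}$ for a candidate. Suppose it skips $k$ nodes of $(s,s+\ell)$. Put
$$u'=\min(u,\ell),\qquad x_j=K_{v_{j+1}}-j,\qquad\mathcal K=K_s+\sum_{j<N}x_j .$$
Each skipped node has $f_i\ge f_s$. Hence $k\le u'$, and the skipped nodes send at most $u$ edges to $Q$. At most $\mathcal K+u$ edges of $G_z$ therefore leave a candidate.

Reveal the nodes in order, giving the outcome at $v_{j+1}$ the factor $e^{x_j}$ if that node attaches to all of $v_1,\dots,v_j$, and $0$ otherwise. By (4), the conditional mean of this factor is at most $(1+C/j)p_j$.

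For $j\ge\ell$ we can do better, because $u'$ is already known. If $x_j=0$, then $s$ must precede all outside nodes. In a candidate its degree at this step is at most $j+B\le2j$, so this has probability at most $2j/(2j+u')\le1-u'/(3j)$. The conditional mean is then at most $p_j\exp\{(C-u'/3)/j\}$. Since $\sum_{j=\ell}^{N-1}1/j\ge0.9\log N$, we obtain
$$\mathbb E\bigl[\mathbf 1\{Q\text{ is a candidate}\}\,e^{\mathcal K}N^{0.3u'}\bigm|\text{times}\bigr]\le\Pi_NN^C .$$
For each $k$ there are at most $\ell^k\le N^{0.1k}$ choices of $Q$. Using $u'\ge k$ and summing over $Q$ and $s$ gives
$$\mathbb E\sum_{\text{candidates}}e^{\mathcal K}N^{0.1u'}\le n\Pi_NN^C .\tag{6}$$

A candidate that is not a stem has $u'>\sqrt{\log N}$ or $\mathcal K>B/3$. By (6), the expected number of these is $n\Pi_NN^{-\omega(1)}$. By Lemma A.3, each has at most $2\pi_M$ extensions in conditional mean. This proves the first claim. The upper bound on $S$ follows from (6) and Markov's inequality.

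For the lower bound, let $W_{s-1}$ be the total weight in $G_{s-1}$, and put $u_s=1+W_{s-1}/f_s$. Charging each edge to its younger endpoint gives $W_{s-1}\le2\sum_{i<s}K_if_i$, where $K_1=0$ and $K_2=1$. Thus, whp,
$$\sum_{s\le n,\ s\text{ steady}}u_s\le n+C\sum_{i\le n}K_i\le Cn .$$
By Lemma A.1, whp at least $n/2$ indices are both good and steady. So whp the set $\mathcal I$ of good, steady $s$ with $u_s\le C$ has at least $n/4$ members.

Let $\mathcal A_s$ be the event that $K_s=1$ and that, for $1\le j<N$, node $s+j$ has $K_{s+j}=j$ and attaches to $[s,s+j)$. For $s\in\mathcal I$ this event produces a stem. At step $j$, the outside weight $W$ is at most $u_sf_s$, and all $j$ members have degree at least $j/2$. By Jensen's inequality and steadiness, they all precede the outside nodes with probability
$$\mathbb E\exp\Bigl(-W\max_i\frac{E_i}{d_if_i}\Bigr)\ge\exp\Bigl(-W\sum_i\frac1{d_if_i}\Bigr)\ge e^{-C/j},$$
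where $i$ runs over the members and the $E_i$ are their exponential variables. Hence $\mathbb P(\mathcal A_s\mid\mathcal F_{s-1})\ge\Pi_NN^{-C}$ for $s\in\mathcal I$.

Membership in $\mathcal I$ is $\mathcal F_{s-1}$-measurable. The sum $\sum_{s\in\mathcal I}\{\mathbf 1_{\mathcal A_s}-\mathbb P(\mathcal A_s\mid\mathcal F_{s-1})\}$ has second moment at most $2Nn$, because terms at least $N$ apart are orthogonal. Since $n\Pi_NN^{-C}=n^{1-o(1)}$, Chebyshev's inequality completes the proof. ∎

### A.5 Accuracy of a reading

**Lemma A.5.** *Let $Q$ be a stem with last node $z$, and suppose that $v=z+M-N$ is steady. Given $\mathcal F_z$ and $\mathcal D_{z,M}$, with probability at least $1-N^{-c}$ the set $Q^+=Q\cup(z,v]$ belongs to $\mathcal Q_M$ and*
$$\|R(Q^+)-(X_{v-r+1},\dots,X_v)\|_\infty\le\varepsilon .$$

*Proof. Step 1: the clique is completed.* Each outside node has positive degree in $G_{s+\ell-1}$ and gains at most $B/2$ edges by step $z$. So the outside weight in $G_z$ is at most $(\log N)^3f_s$. Members have degree at least $N-1$, and $\sum_{x\in Q^+}f_s/f_x\le2\ell$ by Lemma A.1.

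At each of the next $M-N$ steps, the probability that some member is ranked after an outside node is therefore at most $2\ell(\log N)^3/(N-1)$. With probability at least $1-N^{-1/2}$, the set $Q^+$ becomes a clique and the outside weight is unchanged. We condition on this.

Put $h=\lfloor(\log N)/(8A)\rfloor$ and $b=\lceil(\log N)^{3/2}\rceil$. Except with probability $N^{-\omega(1)}$,
$$\max_{v<w\le v+\ell}K_w\le h\qquad\text{and}\qquad\sum_{v<w\le v+b}K_w\le B/2 .\tag{7}$$
The estimates in Steps 2 and 3 are on the event (7). Note that $v+\ell\le n$, because $s$ is good.

*Step 2: there are no late attachments.* Let $w=v+i\le n$. By steadiness, each of the $\lfloor i/2\rfloor$ nodes preceding $w$ has weight at least $f_ve^{i/(2A)-1}$. If $K_w\le i/2$, one of them is available at every draw. So $w$ attaches to a given set of weight at most $\Gamma f_v$ with probability at most
$$\mathbb P(K>i/2)+i\,\Gamma e^{1-i/(2A)} .$$

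Apply this to $Q^+$, with $\Gamma=2N(3N+i)$, and sum over $i>b$. Apply it also to $(v,v+b]$, with $\Gamma=b(h+i)e^{Ab}$, and sum over $i>\ell$. Both sums are $N^{-\omega(1)}$. Outside these events, $Q^+$ is secluded by (7), and its leaves born after $v$ are the same in $G_n$ as in $G_{v+\ell}$.

*Step 3: there are many leaves.* Since $t_{v+h}-t_{v-h}\le\frac14\log N$, each of the last $h$ members of $Q^+$ has weight at least $\frac12N^{3/4}f_{v+h}$. The nodes in $(v,v+\ell]$ make at most $\ell h$ draws, and one of these members is available at each draw. Throughout this period, the set $[1,v+h]\setminus Q^+$ has weight at most $3\ell hf_{v+h}$.

The probability that any draw hits this set is therefore at most $6\ell^2h^2N^{-3/4}\le N^{-1/2}$. If none does, every node in $(v,v+h]$ with $K=1$ is a leaf attached to $Q^+$ in $G_{v+\ell}$. Let $L$ count all leaves of $G_{v+\ell}$ that were born after $v$ and are attached to $Q^+$. We conclude that $L\ge p_1h/2$ with probability at least $1-N^{-c}$.

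*Step 4: the leaves form a multinomial sample.* During $(v,v+\ell]$, all degrees in $Q^+$ are $M+O(\ell)$. Modify the process by freezing the weight of each $x\in Q^+$ at $Mf_x$. The law of each draw changes by $O(\ell/N)$ in total variation, and the expected number of draws is $O(\ell)$. So the two processes can be coupled to agree through $v+\ell$, except with probability $O(\ell^2/N)$.

In the modified process, hide the identity of the target whenever a node with $K=1$ attaches to $Q^+$. These identities do not affect any other draw. Given everything else, they are independent with law $q_x=f_x/\sum_{y\in Q^+}f_y$, and the remaining information determines which of these nodes are leaves. The leaf counts $(L_x)$ are therefore multinomial given $L$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) yields, for each fixed $\eta>0$,
$$\mathbb P\Bigl(\max_x|L_x/L-q_x|>\eta\Bigm|L\Bigr)\le2e^{-L\eta^2/2}.$$
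For $L\ge p_1h/2$ this is at most $N^{-c}$.

A leaf attached to $Q^+$ and born before $v$ must be a skipped node, because nodes older than $s$ already had an edge when $s$ arrived. There are at most $\sqrt{\log N}=o(L)$ skipped nodes.

By steadiness, the $r+1$ largest probabilities are $q_v\ge\dots\ge q_{v-r}\ge c$. Their successive log-ratios are $X_v,\dots,X_{v-r+1}$. Sorting is 1-Lipschitz for the maximum norm, so a sufficiently small $\eta$ gives the claim. ∎

### A.6 Completion of the proof

For a stem $Q$, let $e_M(Q)$ be its number of irregular extensions. Add one if $\mathcal D_{z,M}$ occurs, $z+M-N$ is steady, and the conclusion of Lemma A.5 fails. Lemmas A.3 and A.5 give $\mathbb E[e_M(Q)\mid\mathcal F_z]\le\pi_MN^{-c}$.

List the stems as $Q_1,Q_2,\dots$ in order of their last nodes, breaking ties by a fixed rule. The last node of $Q_k$ is a stopping time, so
$$\mathbb E\sum_{k\le\min(S,S_+)}\frac{e_M(Q_k)}{\max(k,S_-)}\le\pi_MN^{-c}\bigl(2+\log(S_+/S_-)\bigr)=o(\pi_M).$$
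When $S_-\le S\le S_+$, the sum on the left dominates $S^{-1}\sum_ke_M(Q_k)$. Let $\mathcal E_M$ be $\sum_ke_M(Q_k)$ plus the number of members of $\mathcal Q_M$ that extend no stem. Together with Lemma A.4, the last estimate shows that
$$\frac1\ell\sum_M\frac{\mathcal E_M}{\pi_MS}\to0\quad\text{in probability.}\tag{8}$$

Next let $\gamma_v\in[-1,1]$ be any functions of the times, and consider
$$\sum_{\text{stems}}\gamma_{z+M-N}\bigl(\mathbf 1_{\mathcal D_{z,M}}-\pi_M\bigr).$$
At most $4^\ell$ stems end at any given $z$, and terms whose last nodes are more than $2\ell$ apart are orthogonal. The second moment is thus $n^{1+o(1)}$. Since $\pi_MS_-=n^{1-o(1)}$, the sum is $o_P(\pi_MS)$, uniformly over the $\ell$ values of $M$.

Let $\bar g_M$ be the average of $g_{z+M-N}$ over stems, and let $\eta_M$ be the fraction of stems for which $z+M-N$ is unsteady. Apply the preceding estimate with $\gamma_v=g_v$, with $\gamma_v=1$, and with the indicator that $v$ is unsteady. Since $ne^{-N^3}=o(\pi_MS_-)$, both
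$$\Bigl|\frac{\sum_{Q\in\mathcal Q_M}g(R(Q))}{\pi_MS}-\bar g_M\Bigr|\qquad\text{and}\qquad\Bigl|\frac{|\mathcal Q_M|+ne^{-N^3}}{\pi_MS}-1\Bigr|$$
are at most
$$\Delta_M=\varepsilon+2\eta_M+\frac{2\mathcal E_M}{\pi_MS}+o_P(1).$$
The $M$th ratio in (2) has modulus at most one, so it is within $2\Delta_M$ of $\bar g_M$.

For each stem, as $M$ varies, $z+M-N$ runs through the block $(z+\ell,z+2\ell]$. This block is typical because the stem's first node is good. Hence $\ell^{-1}\sum_M\bar g_M$ is within $\varepsilon$ of $\nu(g)$, and $\ell^{-1}\sum_M\eta_M\le\varepsilon$. With (8), we obtain
$$|\hat\nu_{n,N}(g)-\nu(g)|\le7\varepsilon+o_P(1).$$
Since $\varepsilon$ was arbitrary, Theorem 3.2 follows. ∎

## Appendix B. Hawkes Arrivals

We use the cluster representation of Hawkes & Oakes (1974). Immigrants form a Poisson process of rate $\mu$, and every event has children according to a Poisson process with intensity $\phi$ after its birth. Let $\mathcal C$ be the set of time offsets in one cluster. Its size is the total progeny of a subcritical Poisson branching process, and so has an exponential moment. Put $p_*=1-e^{-m}$ and $\Lambda=p_*\mu/(1-\|\phi\|_1)$.

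*Proof of Proposition 2.4.* For bounded $g$ and a time interval $I\subset[0,\infty)$, let $\Sigma_g(I)$ be the sum of $g$ over the waiting-time vectors of all runs of $r+1$ consecutive active events in $I$. We first show that, for each $\eta>0$ and all sufficiently long $I$,
$$\mathbb P\bigl(|\Sigma_g(I)-\Lambda|I|\nu(g)|>\eta|I|\bigr)\le e^{-c|I|},\tag{9}$$
uniformly in the position of $I$.

Divide $I$ into blocks of length $T$. A leftover piece can be ignored, since its event count has a bounded exponential moment. Let $Z$ count the events in $I$ that lie in a different block from their immigrant, including those whose immigrant precedes $I$. The exponential formula for Poisson processes and the inequality $e^x-1\le xe^x$ give, for small fixed $a>0$,
$$\log\mathbb Ee^{aZ}\le a\mu|I|\ \mathbb E\Bigl[e^{a|\mathcal C|}\sum_{y\in\mathcal C}\min(1,y/T)\Bigr].$$
The last expectation tends to zero as $T\to\infty$. For large $T$, therefore, $Z$ is an arbitrarily small fraction of $|I|$, both in mean and outside an event of exponentially small probability.

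Deleting one event changes $\Sigma_g$ by at most $(2r+1)\|g\|_\infty$. After the $Z$ events are deleted, the blocks are independent and identically distributed, and their counts have exponential moments. Runs that cross block boundaries contribute at most $r\|g\|_\infty$ per block. Cramér's theorem now gives exponential concentration about the sum of the block means.

The same estimates, with the same block law, apply to the stationary process. For that process the Campbell formula gives $\mathbb E\Sigma_g(I)=\Lambda|I|\nu(g)+O(1)$. This identifies the mean up to an arbitrarily small multiple of $|I|$, and proves (9).

We now pass from time to event index. For each integer $y\ge0$, outside an event $\mathcal B_y$ of probability at most $Ce^{-cl}$, the following hold:

- the interval $[y,y+1)$ contains at most $\eta l$ events;
- on both intervals $[y,y+(1\pm3\eta)l/\Lambda)$, the active count and $\Sigma_g$ are within $\eta l$ of their nominal values in (9).

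For every $s$ with $t_s\in[y,y+1)$, the time $t_{s+l}$ then lies between the two right endpoints. Thus the averages of $X_v$ and $g_v$ over $(s,s+l]$ are within $O(\eta)$ of $1/\Lambda=\mathbb E\xi_1$ and $\nu(g)$, respectively.

Active immigrants alone ensure that $\mathbb P(t_n>Cn)\le e^{-cn}$. Counts in unit intervals have bounded second moments. Applying Cauchy–Schwarz to each $\mathcal B_y$ with $y\le Cn$, the expected number of exceptional $s<n$ is at most $Cne^{-cl}+ne^{-cn}$. Since $n\ge l$, Assumption 2.3 follows. ∎

*Proof of Corollary 3.3.* The first assertion is Remark 2.2. The number of edges per node converges in probability to $m/(1-e^{-m})$, which is strictly increasing in $m$. By Theorem 3.2, it remains to show that $m$ and the law of $(\xi_i)$ determine $\mu$ and $\phi$.

Palm inversion determines the law of the stationary thinned process, and hence its rate $\Lambda$ and its Bartlett spectrum. By the spectral formula of Hawkes (1971) and independent thinning, the spectral density is
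$$\frac{\Lambda}{2\pi}\bigl(p_*|1-\hat\phi|^{-2}+1-p_*\bigr),$$
where $\hat\phi$ is the Fourier transform of $\phi$. So $|1-\hat\phi|$ is determined.

We finish by spectral factorization, as in Bacry & Muzy (2016). The function $\psi=\sum_{k\ge1}\phi^{*k}/k$ is integrable and supported on $[0,\infty)$. The Fourier transform of $\psi(t)+\psi(-t)$ is $-2\log|1-\hat\phi|$. This determines $\psi$, then $\hat\phi=1-e^{-\hat\psi}$, and finally $\mu=\Lambda(1-\|\phi\|_1)/p_*$. ∎

## Appendix C. The Exponential Kernel

### C.1 Cells and cuts

Attach to each event its own Poisson variable $K$ and its own exponential variables $(E_k)$. Put $\Xi=\sup_kk^{-2}\max(E_k,1/E_k)$. Then $\Xi\ge1$ and $\mathbb P(\Xi>x)\le C/x$.

Divide time into *cells*. Each cell ends at the first active immigrant arriving more than one time unit after the cell begins. Its *family* consists of the clusters of all its immigrants. Define the size of the family by
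$$\rho=\sum_{\text{events in the family}}(1+K+\log\Xi+\text{delay from parent}),$$
with delay zero for immigrants. Cells, together with their families, are independent and identically distributed. Their lengths and sizes have exponential moments.

Extend the cells to an independent sequence indexed by $y\in\mathbb Z$. Let $G^{[y_1,y_2]}$ be the graph grown from an edge placed at the start of cell $y_1$, using only the families $y_1,\dots,y_2$. Our network is $G^{[1,\infty]}$.

A cell is *simple* if its family is a single event with $K=1$ and $\Xi\le2$. Call $y$ a *cut* if:

- cell $y$ has length at least $T_0$;
- every cell $y'$ with $|y'-y|\le a$ is simple;
- $\rho_{y'}\le|y'-y|/100$ for every other $y'$.

Here $T_0$ is a large absolute constant, and $a\ge300$ is large enough that cuts have probability $q>0$. Such an $a$ exists by independence and the exponential tail of $\rho$.

**Lemma C.1 (Separation).** *Let $y$ be a cut, let $s$ be the node in its family, and suppose that $y_1+a\le y\le y_2$. In $G^{[y_1,y_2]}$, earlier families are born before $s$, later families are born after $s$, and no edge joins a node before $s$ to a node after $s$.*

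*Proof.* Take $y=0$, and regard the initial edge as a family of size $3$ with index $y_1-1$. Let $T$ be the start of cell $0$. Cells have length at least one, and a family ends within time $\rho$ of the end of its cell. So a node $i$ in family $-j<0$ has
$$t_i\le\min(T,\ T+1-0.99j).$$
The assertions about birth order follow.

Let $w$ belong to family $J\ge1$. Then $K_w\le\max(1,J/100)$, and the active immigrants that close cells $0,\dots,J-1$ all precede $w$. Hence $w-K_w\ge s$ and
$$t_{w-K_w}-t_i\ge T_0+0.99(J+j)-2 .$$

Nodes between $i$ and $w$ belong to families in $[-2j-1,2J]$. Therefore $w-i$, and the degree $d_i$ when $w$ arrives, are both at most $C(J+j)^2$ for an absolute constant $C$.

If $w$ attached to $i$, then $i$ would be ranked before one of the $K_w$ immediate predecessors of $w$. This would force
$$t_{w-K_w}-t_i\le\log\bigl(d_i\,\Xi_w^2(w-i)^4\bigr)\le2+J/50+5\log\bigl(C(J+j)^2\bigr).$$
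For large $T_0$, the last two displays are incompatible for all $J,j\ge1$. ∎

The node $s$ has degree one at birth. By induction over arrivals, the graph induced on $s$ and the later nodes does not depend on the choice of $y_1\le y-a$. The graph induced on $s$ and the earlier nodes does not depend on $y_2\ge y$. Consequently, once a node has $k+1$ such cuts on each side, its $k$-ball does not change when the window $[y_1,y_2]$ is enlarged.

**Lemma C.2 (Density of cuts).** *Any $j$ consecutive cells contain at least $cj$ cuts, except with probability at most $Ce^{-cj}$.*

*Proof.* For a constant $b>a$, call $y$ a *local cut* if the defining conditions hold for $|y'-y|\le b$. These events are $2b$-dependent and have probability at least $q$. So there are at least $qj/2$ local cuts, except with exponentially small probability.

A local cut that is not a cut lies within distance $100\rho_{y'}$ of some $y'$ with $100\rho_{y'}>b$. Cells at distance more than $j$ from the given stretch reach it in this way with probability at most $Ce^{-cj}$. The other $3j$ cells spoil at most
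$$\sum_{y'}(200\rho_{y'}+1)\mathbf 1\{100\rho_{y'}>b\}$$
positions. Choose $b$ so that each summand has mean less than $q/24$. By Cramér's theorem, the sum is at most $qj/4$ except with exponentially small probability. ∎

### C.2 Proof of Proposition 4.1

*Convergence.* Fix $(k,H)=(k_i,H_i)$. Let $F_y^j$ count the nodes of family $y$ whose $k$-ball in $G^{[y-j,y+j]}$ is isomorphic to $H$. Then $0\le F_y^j\le\rho_y$. By Lemmas C.1 and C.2, $F_y^j$ is eventually equal to a limit $F_y$. By Cauchy–Schwarz,
$$\|F_y^j-F_y\|_2\le C\min(1,e^{Ck-cj}),\tag{10}$$
with constants independent of $k$ and $H$. The variables $F_y^j$ and $F_{y'}^j$ are independent when $|y-y'|>2j$. Hence $\operatorname{Var}\sum_{y=1}^YF_y\le CkY$.

Let $V_y$ be the number of active events in family $y$. Define
$$\zeta_i(\theta)=\mathbb EF_0/\mathbb EV_0\quad(i\ge1),\qquad\zeta_0(\theta)=m/(1-e^{-m}),$$
and put $Y=\lfloor n/\mathbb EV_0\rfloor$.

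For a large constant $D$, the following events hold with probability arbitrarily close to one as $n\to\infty$:

- the families up to $Y-D\sqrt n$ contain fewer than $n-2$ active events, and those up to $Y+D\sqrt n$ contain more than $n$;
- there are at least $2n^{1/4}$ cuts among the first $\sqrt n$ cells, among the $\sqrt n$ cells before $Y-D\sqrt n$, and among the $\sqrt n$ cells after $Y+D\sqrt n$.

On these events, $G_n$ has no node from a family beyond $Y+(D+1)\sqrt n$. All nodes in families between $\sqrt n$ and $Y-(D+1)\sqrt n$ belong to $G_n$ and have their limiting $k$-balls, for every $k\le n^{1/4}$. The remaining families up to $Y+(D+1)\sqrt n$ have total size $O_P(\sqrt n)$.

Therefore $n\hat\zeta_i=\sum_{y=1}^YF_y+O_P(\sqrt n)$, uniformly in $1\le i\le n^{1/4}$. The variance bound is summable against $2^{-i}$, since $k_i\le i$. Also $\hat\zeta_0-\zeta_0=O_P(n^{-1/2})$ by the central limit theorem. This proves $d(\hat\zeta,\zeta(\theta))=O_P(n^{-1/2})$.

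*Analyticity.* Suppose that a cell has length $T$ and $I$ immigrants, and that its family has $U$ events, total delay $\Delta$, and total $K$-value $\mathcal K$. Up to factors not involving $\theta$, its likelihood is
$$\mu^Ie^{-\mu T}\,\kappa^{U-I}e^{-\beta\Delta}e^{-(\kappa/\beta)U}\,m^{\mathcal K}e^{-mU}.$$
Its likelihood ratio $\mathcal L_\theta$ with respect to a fixed $\theta_0$ thus extends holomorphically to complex $\theta$ near $\theta_0$. Moreover $|\mathcal L_\theta|\le\exp\{C|\theta-\theta_0|(T+\rho)\}$. So, for any $\delta>0$, we have $\mathbb E_{\theta_0}|\mathcal L_\theta|^2\le1+\delta$ throughout a sufficiently small complex neighborhood.

The difference $F_0^{j+1}-F_0^j$ is a function of $2j+3$ cells that does not involve $\theta$. Its expectation therefore extends holomorphically to this neighborhood. By (10) at $\theta_0$ and Cauchy–Schwarz, the extension is bounded by $C_ke^{-cj}(1+\delta)^{j+2}$.

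For small $\delta$, these bounds are summable over $j$. Hence $\mathbb E_\theta F_0$ is analytic. So is the positive function $\mathbb E_\theta V_0$, and thus so is $\zeta_i$.

*Injectivity.* Fix $N$. The number of secluded $M$-cliques that contain a given node and have a given reading is a bounded function of that node's 3-ball. Only finitely many readings are possible. Since the limiting balls are finite, the limiting frequencies of 3-balls sum to one.

It follows that, for fixed $N$, the statistic $\hat\nu_{n,N}(g)$ converges in probability to a number $\nu_N(g)$ that depends only on $\zeta(\theta)$.

Suppose that $\zeta(\theta)=\zeta(\theta')$. Then $m=m'$. Choose $N_n\to\infty$ so slowly that $N_n^3\le\log n$ and $\hat\nu_{n,N_n}(g)-\nu_{N_n}(g)\to0$ in probability under both parameters. Theorem 3.2 shows that $\nu(g)$ is the same under both. This holds for every bounded Lipschitz $g$, so the proof of Corollary 3.3 gives $\theta=\theta'$. ∎

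### C.3 Proof of Theorem 4.2

The criterion (3) is continuous and at least $\Psi(\theta)n^{-1/2}$, so a minimizer exists. Compare its value at $\hat\theta_n$ with its value at the true parameter $\theta_0$. By Proposition 4.1,
$$\Psi(\hat\theta_n)=O_P(1),\qquad d(\zeta(\hat\theta_n),\zeta(\theta_0))=O_P(n^{-1/2}).\tag{11}$$
Since $\zeta$ is continuous and injective, and the sublevel sets of $\Psi$ are compact, $\hat\theta_n$ is consistent.

The ring of functions that are real-analytic near a compact cube is Noetherian (Frisch 1967). On a small cube around $\theta_0$, finitely many of the functions $\zeta_i-\zeta_i(\theta_0)$ therefore generate the same ideal as all of them. By injectivity, the sum of their squares vanishes only at $\theta_0$.

By the Łojasiewicz inequality (Bierstone & Milman 1988), an analytic function with an isolated zero at $\theta_0$ is locally at least $c|\theta-\theta_0|^a$ in modulus, for some $a>0$. Together with (11), this gives a polynomial rate.

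Finally, let $k$ be the maximum over $\Theta$ of the rank of the gradients $\{\nabla\zeta_i\}$, and suppose that $k<4$. Near a point of maximal rank, choose $k$ coordinates with independent gradients. Their common level set contains a nonconstant smooth curve. Every $\zeta_i$ is constant along this curve, because its gradient lies in the span of the chosen ones. This contradicts injectivity.

Hence some four coordinates of $\zeta$ have a Jacobian determinant that is not identically zero. The determinant is analytic on the connected set $\Theta$, so its zero set is relatively closed and has measure zero. Outside that set, the inverse function theorem and (11) give $\hat\theta_n-\theta_0=O_P(n^{-1/2})$. ∎
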